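\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{corollary}{\textbf{Corollary}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\title{Exact Distributed Solvers with Observed Messages Disclose a Gaussian Elimination of Independent Continuous Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks what a server must learn when it helps several agents solve a system of equations, or a least-squares problem, whose data they wish to keep. We allow every protocol whose full, possibly infinite, transcript determines the solution. We assume that the agents' data and random numbers are independent, that the server sees all messages and has unlimited computing power, and that the solution has a probability density.

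For non-singular square systems, we prove that the transcript determines the pivot rows of a Gaussian elimination, together with the agent that owns each pivot. The server therefore holds a pre-conditioner that makes the system triangular. Elimination itself discloses nothing more, so the result is exact. It characterizes the countable product families of coefficient matrices that can be kept secret, and it holds for the Jacobian of a smooth non-linear system with a unique non-degenerate solution. For over-determined least squares in $n$ unknowns, with data that have densities, the server recovers the local normal equations of all but at most $n$ agents exactly, however many agents take part. The number $n$ is optimal.
\end{abstract}

\section{Introduction}

Consider $m$ agents connected to a server. Agent $i\in[m]:=\{1,\ldots,m\}$ owns a matrix $A^i\in\R^{n_i\times n}$ and a vector $b^i\in\R^{n_i}$. Together they seek
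\begin{align}
x^*=\arg\min_{x\in\R^n}\ \sum_{i=1}^m \tfrac12\norm{A^ix-b^i}^2. \label{eq:ls}
\end{align}
Let $A$ and $b$ be the vertical stacks of the local data. When $A$ is square and invertible, \eqref{eq:ls} is the system $Ax=b$.

One round would suffice if the agents uploaded their data. A main reason to iterate is that they do not want to. Chakrabarti, Gupta and Chopra~\cite{cgc1} set aside classical pre-conditioners, such as incomplete LU factorization, because these need access to $A$. They let the server build a pre-conditioner iteratively from the agents' replies, and later obtained superlinear convergence in this way~\cite{cgc2}. Yet if the initial pre-conditioner is the identity, the first reply of agent $i$ determines $(A^i)^TA^i$.

One might hope that a slower method, with noisy or coded messages and no pre-conditioner, could keep the server ignorant of the matrix. We show that it cannot, and we identify what has to be disclosed.

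\subsection{Disclosure in Distributed Solvers}

Reconstruction attacks are known for particular algorithms, including distributed gradient descent~\cite{gade} and consensus-based equation solvers~\cite{liu}. Nozari et al.~\cite{nozari} rule out differential privacy for a class of stable message-perturbing algorithms. Their proof compares instances with different solutions, whereas our concern is what is disclosed in addition to the solution. Zero-sum masks give statistical privacy when some links are hidden from the adversary~\cite{gupta}. If all links are observed, even a sum cannot be computed privately; see, e.g.,~\cite{garces}.

The closest characterization that covers all protocols is due to Kushilevitz~\cite{kush} and Beaver~\cite{beaver}. A two-party function on a finite domain is privately computable exactly when its table can be decomposed recursively, one party at a time. That theory concerns terminating protocols and finitely many inputs. For real inputs, Abelson~\cite{abelson} and Luo and Tsitsiklis~\cite{luo} bound the number of messages in finite smooth protocols. An iterative solver has no last message, and its messages need not be smooth.

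\subsection{Pre-Conditioning by Elimination}

Let $J$ be an invertible $d\times d$ matrix whose rows are divided into blocks $J^1,\ldots,J^m$. An \emph{elimination record} for $J$ is a basis of row vectors $w_1,\ldots,w_d$, with owners $o(1),\ldots,o(d)\in[m]$, such that
\begin{align}
w_k\in \row\big(J^{o(k)}\big)+\spn\{w_1,\ldots,w_{k-1}\},\quad \forall k. \label{eq:rec}
\end{align}
Here $\row$ denotes the row space. This is what Gaussian elimination makes public. At step $k$, one agent combines its own equations with the earlier pivots and announces a new pivot row $w_k$. The inverse of the matrix with rows $w_k$ is a pre-conditioner that makes the system triangular.

Every invertible matrix has records. The question is whether the server must come to know one. In particular, must it learn an exact linear combination $w_1$ of the rows of one identified agent?

\subsection{Summary of Contributions}

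Suppose that the agents are independent, that all messages are observed, and that the solution has a density and is determined by the transcript. We prove the following.
\begin{itemize}
\item For a square system with a unique non-degenerate solution, the transcript determines an elimination record of the coefficient matrix. For a $C^1$ non-linear system, the same holds for the Jacobian at the solution (Theorem~\ref{thm:main}).
\item A countable product family of invertible matrices can be kept secret if and only if its members have a common record. In that case $n$ scalar messages hide it perfectly (Corollary~\ref{cor:fam}).
\item In over-determined least squares with data that have densities, at most $n$ agents keep any part of their normal equations secret (Theorem~\ref{thm:ls}). The same bound holds for the local Hessians of smooth convex costs at a non-degenerate minimum, if the minimum and the local gradients there have a joint density.
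\end{itemize}
Section~\ref{sec:ex} shows that these conclusions are attained. It also shows that neither the density assumption nor exactness can be dropped.

The results are information-theoretic and concern the complete transcript. They give no rate of disclosure in finite time, and they do not exclude cryptographic protection against a computationally bounded server.

\section{MAIN RESULTS}

We use the following notation.
\begin{itemize}
\item $\theta^i$ is everything that agent $i$ knows at the start: its data and its private random numbers. The variables $\theta^1,\ldots,\theta^m$ are independent throughout.
\item $\theta^{-i}$ is the list of all $\theta^j$ with $j\ne i$.
\item $B(y,r)$ is the closed Euclidean ball with center $y$ and radius $r$.
\end{itemize}
All random variables take values in standard Borel spaces.

\subsection{Protocols}

A \emph{protocol} is a finite or infinite sequence of messages
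\[
Y_t=\pi_t(\theta^{i_t},Y_1,\ldots,Y_{t-1}),
\]
where the $\pi_t$ are arbitrary measurable maps. The \emph{transcript} is $\Pi=(Y_1,Y_2,\ldots)$. The server's own random numbers can be regarded as a first message, after which its broadcasts are functions of earlier messages. An adaptive order of speakers is simulated with empty messages.

The transcript \emph{determines} a quantity if that quantity almost surely equals a measurable function of $\Pi$. A protocol is \emph{exact} if $\Pi$ determines the solution. Any method whose server-side estimates converge to the solution in probability is exact, however slowly they converge.

Let $\theta^i$ specify a $C^1$ map $F^i:\R^d\to\R^{d_i}$, where $d_i\ge1$ and $\sum_i d_i=d$. The agents solve
\begin{align}
F^i(z)=0,\quad i\in[m]. \label{eq:sys}
\end{align}

\noindent\textbf{Assumption 1}: Almost surely, \eqref{eq:sys} has exactly one solution $z^*$, and the stack $J$ of the Jacobians $J^i=DF^i(z^*)$ is invertible. The law of $z^*$ has a density.

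For a square system $Ax=b$, this holds if $A$ is almost surely invertible and each $b^i$ has a density given $A^i$. The laws of the $A^i$ are otherwise arbitrary.

\subsection{Disclosure Analysis}

A \emph{family} consists of non-empty finite sets $\M^i$ of $d_i\times d$ matrices, each with a \emph{base} element $M^i_0$. We require every stack formed by one element of each set to be invertible.

Use the coordinates $y=(y_1,\ldots,y_m)$ with \emph{blocks} $y_i=M^i_0z$. Each $M\in\M^i$ has a unique representation
\begin{align}
Mz=C_M\Big(y_i-\sum_{j\ne i}X_{M,j}\,y_j\Big), \label{eq:coup}
\end{align}
where $C_M$ is invertible. We view $X_{M,j}$ as an operator on $\R^d$ that maps block $j$ into block $i$ and annihilates the other blocks. These operators are the \emph{couplings}. Define
\[
V_0=\R^d,\qquad V_{k+1}=\sum_{X}XV_k,\qquad V=V_d,
\]
where $X$ ranges over the couplings. The family is \emph{nilpotent} if $V=\{0\}$. A subspace is \emph{graded} if it is the sum of its intersections with the blocks.

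The first lemma is a graded form of the classical triangularization of nilpotent sets of matrices~\cite{rr}.

\begin{lemma}\label{lem:alg}
The space $V$ is graded, and $V=\sum_XXV$.

(a) For every $\kappa>0$, the inner product can be changed so that $\norm{Xe}\le\kappa\norm{e}$ for every coupling $X$ and every $e\in V^\perp$. The change preserves the norm on $V$, the space $V^\perp$, and the orthogonality of the blocks.

(b) If the family is nilpotent, then one record is valid for every invertible matrix whose row blocks have the form \eqref{eq:coup} with couplings in the linear span of the family's couplings.
\end{lemma}

A real-valued message can destroy the density of $z^*$. The second lemma replaces the transcript by a finite one, for which this cannot happen.

\begin{lemma}\label{lem:fin}
The $\theta^i$ are conditionally independent given $\Pi$. Fix finitely many pairs $(E,U)$, each consisting of an event and a random variable. There are finite-valued random variables $T_1,T_2,\ldots$ such that the $\theta^i$ are conditionally independent given each $T_k$, and
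\[
\PP(E\mid T_k,U)\to\PP(E\mid\Pi,U)\quad\text{in }L^1
\]
for each pair.
\end{lemma}

The third lemma is the main step. It says that, in a non-nilpotent family, the solution cannot be nearly independent of which element each agent holds. It is related to the Darmois--Skitovich theorem on independent linear forms~\cite{klr}. Here, however, the forms are random and only approximately linear, and the densities may have structure at arbitrarily many scales.

\begin{lemma}\label{lem:rig}
For every non-nilpotent family there are $\delta,\eta>0$ with the following property. Let $\varphi^i_M:\R^d\to\R^{d_i}$, for $i\in[m]$ and $M\in\M^i$, be independent random maps such that $\varphi^i_M-M$ is $\delta$-Lipschitz. Write $\varphi^i$ for the map of the base element. Let $z$ be the unique common zero of $\varphi^1,\ldots,\varphi^m$, and let $z^i_M$ be the unique common zero when $\varphi^i_M$ replaces $\varphi^i$. Then the following cannot both hold.

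(a) For all $i$ and $M$, the laws of $(\varphi^{-i},z)$ and $(\varphi^{-i},z^i_M)$ are within $\eta$ in total variation.

(b) The absolutely continuous part of the law of $z$ has mass at least $1/2$.
\end{lemma}

The idea is as follows. Suppose that the solution set of agent $j$ can be displaced by $h$ without much loss of probability. By switching agent $i$ between two of its alternatives, we can then displace the solution set of agent $i$ by $Xh$, and we can repeat this many times. Since $V=\sum_XXV$, freedom to move along $V$ passes from one scale to a larger one. A density provides this freedom at small scales. No probability law has it at large scales.

Let $S^i$ be the support of the conditional law of $J^i$ given $\Pi$. It describes what the server still considers possible.

\begin{proposition}\label{prop:nil}
Under Assumption~1, for every exact protocol, almost surely every family with $\M^i\subseteq S^i$ for all $i$ is nilpotent.
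\end{proposition}

\subsection{Comparison with Gaussian Elimination}

\noindent\fbox{\begin{minipage}{0.46\textwidth}
\begin{theorem}\label{thm:main}
Suppose that the agents are independent and that Assumption~1 holds. Then the transcript of every exact protocol determines an elimination record for $J$.
\end{theorem}
\end{minipage}}
\medskip

The order and the choice of the pivots may depend on the entire transcript. For linear equations, the theorem has the following concrete form.

\begin{corollary}\label{cor:lin}
Consider an exact protocol for a square system $Ax=b$ that satisfies Assumption~1.

(i) The transcript determines a matrix $K$ such that $TAK$ is unit lower triangular for some matrix $T$. Each row of $T$ combines the equations of a single agent, and that agent can compute the row from the record and its own data.

(ii) The transcript confines the row spaces of the $A^i$ to a known set with $\sum_{i<j}n_in_j$ parameters. This is half of the $\sum_i n_i(n-n_i)$ parameters of unrestricted row spaces.

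(iii) If every $n_i=1$, the transcript determines an ordering of the agents and, up to signs, the Gram--Schmidt orthonormalization of the rows of $A$ in that order.
\end{corollary}

By (i), the matrix $I-KTA$ is nilpotent. For any new right-hand side $b'$, the iteration
\[
x(t+1)=x(t)-KT\big(Ax(t)-b'\big)
\]
therefore reaches the solution in $n$ steps, whatever the condition number. Every exact solver gives the server such a pre-conditioner, whether or not the solver uses one.

\begin{corollary}\label{cor:fam}
Let $\sum_in_i=n$, and let $\mathcal A^i$ be non-empty countable sets of $n_i\times n$ matrices all of whose stacks are invertible. The following are equivalent.

(i) All the stacks have a common elimination record.

(ii) Some protocol solves $Ax=b$ for every stack $A$ and every $b$, with a transcript that is a function of $x^*$ alone.

(iii) Draw the $A^i$ independently, giving positive probability to each element of $\mathcal A^i$, and draw an independent standard Gaussian $b$. For some exact protocol, with positive probability, every stack has positive conditional probability given $\Pi$.
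\end{corollary}

Thus a family that can escape narrowing even occasionally can be hidden perfectly by a direct method.

\subsection{Least Squares and Convex Costs}

Now let $\theta^i$ specify a convex $C^2$ cost $f^i:\R^n\to\R$. Suppose that $\sum_if^i$ almost surely has a minimum point $x^*$ at which its Hessian is positive definite. Write
\[
g^i=\nabla f^i(x^*),\qquad H^i=\nabla^2f^i(x^*).
\]

\noindent\textbf{Assumption 2}: The vector $(x^*,g^1,\ldots,g^{m-1})$ has a density.
\medskip

\noindent\fbox{\begin{minipage}{0.46\textwidth}
\begin{theorem}\label{thm:ls}
Suppose that the agents are independent, that Assumption~2 holds, and that $\Pi$ determines $x^*$. Then $\Pi$ determines a set of at most $n$ agents, and the pair $(g^i,H^i)$ of every agent outside that set.

For problem \eqref{eq:ls}, Assumption~2 holds in each of these cases:

(a) $\sum_in_i>n$ and each $(A^i,b^i)$ has a density;

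(b) each $A^i$ has full column rank and $b^i$ has a density given $A^i$.
\end{theorem}
\end{minipage}}
\medskip

In \eqref{eq:ls}, the server thus recovers $(A^i)^TA^i=H^i$ and $(A^i)^Tb^i=H^ix^*-g^i$ for at least $m-n$ agents. If each agent holds one data point, as case (a) permits, then at least $m-n$ data points are recovered exactly, each up to its sign.

\section{EXAMPLES}\label{sec:ex}

\textit{Example 1 (Theorem~\ref{thm:main} is attained).} In a square linear system, let agent $i$ publish, in turn, the solution set of the equations of agents $1,\ldots,i$. It can compute this set from its own data and the preceding message. The transcript is equivalent to $x^*$ together with the spaces $U_i=\sum_{j\le i}\row(A^j)$.

A basis adapted to these spaces is a record, and it determines them. So this protocol discloses a record, the solution, and nothing else. The space $\row(A^i)$ can still be any complement of $U_{i-1}$ in $U_i$. This leaves exactly the $\sum_{i<j}n_in_j$ parameters of Corollary~\ref{cor:lin}. For a system of the shape tested in~\cite{cgc1}, with $n=420$ and ten equal blocks, these are $79{,}380$ parameters out of $158{,}760$.

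\medskip
\textit{Example 2 (Theorem~\ref{thm:ls} is attained).} Consider case (a) with $m\ge n$ and all $n_i\ge n$. Put $c^i=(A^i)^Tb^i$. Each pair $(H^i,c^i)$ then has a density, and $x^*$ solves $\sum_iH^ix=\sum_ic^i$.

Agents $i>n$ publish $(H^i,c^i)$. Agent $k\le n$ publishes everything except the leading $k\times k$ block of $H^k$ and the first $k$ entries of $c^k$. The variables are then eliminated in the order $x_n,\ldots,x_1$.

When the turn of $x_k$ comes, agent $k$ knows the $k$-th reduced equation, because the contributions of all other agents to it are public. It computes the corrections that eliminating $x_k$ makes to the remaining matrix and right-hand side. It publishes only the sums of these corrections with its own leading $(k-1)\times(k-1)$ block and its own first $k-1$ entries. Finally, for $k=1,\ldots,n$, agent $k$ announces $x^*_k$ by back-substitution.

Let $h^k\in\R^k$ consist of the first $k$ entries of row $k$ of $H^k$. Given $\Pi$ and $h^k$, the $k$-th reduced equation yields $c^k_k$. This gives the corrections, and hence all of $(H^k,c^k)$. So $(\Pi,h^1,\ldots,h^n)$ is a birational change of coordinates of the pairs $(H^i,c^i)$, and it has a density. Each of the first $n$ agents therefore has a Hessian that remains uncertain given $\Pi$.

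\medskip
\textit{Example 3 (a density and exactness are needed).} Let $x=(u,v)$. Agent~1 holds either $u+v=b^1$ or $u-v=b^1$. Agent~2 holds either $u=b^2$ or $v=b^2$. The four matrices have no common record, since no choice of $w_1$ works.

Suppose that $b^1$ and $b^2$ are integers. All four determinants are $\pm1$, so $x^*\in\Z^2$. Agent~1 announces the parity of $u+v$, which it knows in both cases. Agent~2 then knows the parity of $u$ in both cases, and announces it. They write $x=(x\bmod2)+2x'$ and repeat with $x'$, as in Dixon's $p$-adic lifting~\cite{dixon}. The transcript determines $x^*$ and is a function of $x^*$. If the $b^i$ are independent of the matrices and have full support on $\Z$, no matrix is ever excluded.

For real $b$, the agents can round to an arbitrarily fine grid and run the same protocol. It discloses only the solution of the rounded system. Thus this family can be hidden at every fixed accuracy. By Corollary~\ref{cor:fam}, no exact protocol hides it for Gaussian $b$.

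\section{SUMMARY}

For independent agents with observed messages and a solution that has a density, every exact solver of a non-singular square system discloses an elimination record. Elimination shows that nothing further is forced. In over-determined least squares with data that have densities, at most $n$ agents can keep any part of their normal equations secret, and $n$ agents can. Under these assumptions, noise and slow convergence do not change either conclusion. Stronger secrecy must rely on something outside the model, such as limited accuracy, shared secrets, unobserved links, or computational hardness.

\section*{APPENDIX}

\subsection{Proof of Lemma 1}

Each coupling has its image in one block, so each $V_k$ is graded. The $V_k$ decrease, and they stay constant once two consecutive ones agree. Hence $V_{d+1}=V_d$.

(a) For $k<d$, let $W_k$ be the orthogonal complement of $V_{k+1}$ in $V_k$. These spaces are graded, their sum is $V^\perp$, and
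\[
XW_k\subseteq W_{k+1}\oplus\cdots\oplus W_{d-1}\oplus V.
\]
Multiply the norm on $W_k$ by $t^{d-k}$, and leave the norm on $V$ unchanged. The norm of each $X$ on $V^\perp$ becomes $O(1/t)$. Take $t$ large.

(b) Work in the coordinates $y$, and regard the elements of $V_k^\perp$ as row vectors. Choose a basis of $V_1^\perp$, extend it to a basis of $V_2^\perp$, and continue up to $V_d^\perp=\R^d$. Take each vector within a single block, and let the agent of that block own it.

Suppose that $w\in V_{k+1}^\perp$ lies in block $i$, and let $M$ be the row block of agent $i$. By \eqref{eq:coup},
\[
w-\sum_{j\ne i}wX_{M,j}\in\row(M).
\]
Since $X_{M,j}V_k\subseteq V_{k+1}$, each $wX_{M,j}$ lies in $V_k^\perp$, which is spanned by earlier basis vectors. This proves \eqref{eq:rec}.

\subsection{Proof of Lemma 2}

Suppose that the conditional law of $(\theta^1,\ldots,\theta^m)$ given $Y_1,\ldots,Y_{t-1}$ is a product. Observing $Y_t$ conditions one factor on a function of that factor, so the law remains a product. By induction and martingale convergence, it is a product given $\Pi$.

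Encode each message as an infinite sequence of bits. Bit $l$ of $Y_t$ is a function of $\theta^{i_t}$ and the bits of earlier messages. Fix $\zeta>0$. By martingale convergence, this bit agrees, except with probability $\zeta2^{-t-l}$, with a $\{0,1\}$-valued function of $\theta^{i_t}$ and finitely many of those bits.

Under these approximating rules, each bit depends, directly or indirectly, on finitely many others. We can therefore list all the bits in one sequence, each after those that it uses. Running the approximating rules in this order gives a protocol with one-bit messages. Its transcript $\tilde\Pi$, regrouped into the original messages, equals $\Pi$ except with probability $\zeta$.

Let $Z$ and $Z'$ be random variables with $\PP(Z\ne Z')\le\zeta$. On the event $\{Z=Z'\}$, the quantities $\PP(E\mid Z,Z=Z')$ and $\PP(E\mid Z',Z=Z')$ agree. The first is within $\PP(Z\ne Z'\mid Z)$ of $\PP(E\mid Z)$, and the analogous bound holds for the second. Hence
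\[
\EE\,\big|\PP(E\mid Z)-\PP(E\mid Z')\big|\le3\zeta.
\]
Apply this with $Z=(\Pi,U)$ and $Z'=(\tilde\Pi,U)$. By martingale convergence, replacing $\tilde\Pi$ by a long finite prefix adds an error of at most $\zeta$ for every pair $(E,U)$. Let $T_k$ be this prefix for $\zeta=1/k$. It is the transcript of a protocol, so the $\theta^i$ are conditionally independent given it.

\subsection{Proof of Lemma 3}

We use two standard facts.

\emph{Maximal inequality}~\cite[Thm.~2.19]{mattila}. For finite Borel measures $\nu,\sigma$ on $\R^d$, the set of points $y$ with $\sigma(B(y,r))>t\,\nu(B(y,r))$ for some $r>0$ has $\nu$-measure at most $C_d\,\sigma(\R^d)/t$.

\emph{Differentiation}~\cite[Thm.~3.22]{folland}. Let $\lambda$ be a locally finite Borel measure whose absolutely continuous part has density $p$. For Lebesgue-almost every $y$, and for all $u\in\R^d$ and $t>0$, the ratio of $\lambda(B(y+su,ts))$ to the volume of that ball tends to $p(y)$ as $s\to0$.

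Pass to the coordinates $y$, and multiply $M$ and $\varphi^i_M$ by $C_M^{-1}$. This changes Lipschitz constants only by fixed factors. Now $M^i_0y=y_i$ and $My=y_i-\sum_jX_{M,j}y_j$.

\medskip
\noindent\emph{Step 1: Constants.}
Let $v_1,\ldots,v_p$ be an orthonormal basis of $V\ne\{0\}$, with each vector in a single block. Since $V=\sum_XXV$, there is a basis of $V$ of the form $X_av_{l(a)}$, $a=1,\ldots,p$, where the $X_a$ are couplings.

Use the inner product of Lemma~\ref{lem:alg}(a), with $\kappa\le1$ to be chosen. For any vectors $e_l$ with $\norm{e_l}\le\epsilon$, put
\[
u_a=X_a(v_{l(a)}+e_{l(a)}).
\]
The $V$-component of $u_a$ is $X_av_{l(a)}+O(\epsilon)$, with a constant independent of $\kappa$. Its $V^\perp$-component has norm at most $\kappa\epsilon$. Fix $\epsilon<1/2$, independently of $\kappa$, so small that these $V$-components always form a basis of $V$ with uniformly bounded inverse.

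Let $v$ be one of the $v_l$, lying in block $i$, and let $L\ge3$. Expand $Lv$ in this basis, and round the coefficients to integers $k_a$. Since $V$ is graded, only vectors $u_a$ in block $i$ occur. For a constant $C_1\ge1$ independent of $\kappa$ and $L$,
\[
\sum_a|k_a|\le C_1L,\qquad \Big\lVert Lv-\sum_ak_au_a\Big\rVert\le C_1+C_1L\kappa\epsilon.
\]
Fix $L=4C_1/\epsilon$, $\kappa=1/(4C_1)$, and $N=\lceil C_1L\rceil$. Then
\begin{align}
\sum_a|k_a|\le N,\qquad \Big\lVert Lv-\sum_ak_au_a\Big\rVert\le\frac{\epsilon L}{2}. \label{eq:int}
\end{align}
From now on, use orthonormal coordinates for the new inner product within each block.

For small $\delta$, every stack of the maps $\varphi^i_M$ is a small Lipschitz perturbation of an invertible matrix. It is thus a bi-Lipschitz bijection. Fix $\Lambda\ge1$, valid for all small $\delta$, with two properties. Each $\varphi^i_M$ is $\Lambda$-Lipschitz. If every map in a stack has norm at most $r$ at a point, then the zero of the stack is within $\Lambda r$ of that point. Put
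\[
\alpha=\epsilon\,4^{-d-1}(5\Lambda^4)^{-4N},\quad \beta=4^{-N},\quad \beta'=\beta\Big(\frac{\alpha}{3\epsilon}\Big)^{d},
\]
\[
R=2+2(N+1)\max_X\norm{X}+\Lambda L.
\]
We also require $\delta\le\alpha/(2R)$. The number $\eta$ is chosen last. Below, $C$ denotes constants that depend only on the family. Assume, for a contradiction, that (a) and (b) hold.

\medskip
\noindent\emph{Step 2: Points where an agent can switch.}
Define
\[
q^i_M(y,r)=\PP\big(\norm{\varphi^i_M(y)}\le r\big),
\]
and write $q^i$ for the function of the base element. The Lipschitz condition gives
\begin{align}
q^i_M(y',r+r')\ge q^i_M(y,r) \label{eq:move}
\end{align}
whenever $\norm{M(y'-y)}+\delta\norm{y'-y}\le r'$. The same holds whenever $\Lambda\norm{y'-y}\le r'$.

Let $G$ be the set of points $y$ such that, for all $i$, $M$, and $r>0$,
\begin{align}
\begin{split}
q^i_M(y,\Lambda^2r)&\ge\tfrac12q^i(y,r),\\
q^i(y,\Lambda^2r)&\ge\tfrac12q^i_M(y,r).
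\end{split}\label{eq:good}
\end{align}
This set is Borel, since rational $r$ suffice by right-continuity. Let $\rho$ be the law of $z$, and let $\bar\rho$ be the sum of the laws of all the $z^i_M$, including those of the base elements. We claim that
\begin{align}
\bar\rho(G^c)\le C\eta. \label{eq:bad}
\end{align}

Fix $i$ and $M$. Let $\nu$ and $\nu'$ be the conditional laws of $z$ and $z^i_M$ given $\varphi^{-i}$. At a common zero $y$ of the maps $\varphi^{-i}$, independence gives
\[
q^i(y,r)\le\nu(B(y,\Lambda r))\le q^i(y,\Lambda^2r).
\]
The same inequalities hold for $q^i_M$ and $\nu'$. So \eqref{eq:good} holds at $y$, for this $i$ and $M$, if $|\nu-\nu'|(B)\le\frac12\nu(B)$ for all balls $B$ centered at $y$. By (a), $\EE\,|\nu-\nu'|(\R^d)\le2\eta$. The maximal inequality and a union bound give $\rho(G^c)\le C\eta$. A second use of (a) gives \eqref{eq:bad}.

\medskip
\noindent\emph{Step 3: A point that is usable at every scale.}
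For $s\in\{L^t:t\in\Z\}$, let
\[
D_s=\{y':\alpha s\le\dist(y',G)\le Rs\}.
\]
Call $y\in G$ \emph{blocked at scale $s$} if
\begin{align}
\bar\rho\big(D_s\cap B(y,Rs)\big)\ge\beta\beta'\,\rho\big(B(y,\alpha s/\Lambda)\big). \label{eq:block}
\end{align}
A ball of radius $Rs$ can be partitioned into at most $C$ sets of diameter at most $\alpha s/\Lambda$. Hence, for every $y'$,
\[
\int_{B(y',Rs)}\frac{d\rho(y)}{\rho(B(y,\alpha s/\Lambda))}\le C.
\]
By Markov's inequality and Fubini's theorem, the points blocked at scale $s$ have $\rho$-measure at most $C\bar\rho(D_s)$.

The sets $D_s$ lie in $G^c$, and each point belongs to at most $1+\log_L(R/\alpha)$ of them. By \eqref{eq:bad}, the points that lie outside $G$ or are blocked at some scale have $\rho$-measure at most $C\eta$. Choose $\eta$ so that this is less than $1/2$.

By (b), the remaining points have positive measure under the absolutely continuous part of $\rho$. We may thus fix $y\in G$, blocked at no scale, at which that part has positive density. We may also require $y$ to avoid any given Lebesgue-null set.

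Call a scale $s$ \emph{free} if, for each basis vector $v=v_l$, with $j$ denoting its block,
\begin{align}
q^j(y+sv,\epsilon s)\ge\beta\,q^j(y,\alpha s). \label{eq:free}
\end{align}

\medskip
\noindent\emph{Step 4: Small scales are free, and large scales are not.}
The zero set of $\varphi^j$ is a graph over the coordinates outside block $j$. Lift Lebesgue measure on those coordinates to the graph, and let $\lambda_j$ be the expectation of the lifted measure. It is locally finite. Let $\omega_j$ be the volume of the unit ball of $\R^{d-d_j}$. For all $y'$ and $r$,
\begin{align}
\lambda_j(B(y',4r))&\ge\omega_jr^{d-d_j}q^j(y',r), \label{eq:l1}\\
\lambda_j(B(y',r))&\le\omega_jr^{d-d_j}q^j(y',2r). \label{eq:l2}
\end{align}
Both bounds use $\delta\le1/2$. If $\norm{\varphi^j(y')}\le r$, then the graph over the ball of radius $r$ around the projection of $y'$ lies in $B(y',4r)$. If the graph meets $B(y',r)$, then $\norm{\varphi^j(y')}\le2r$.

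Take $y$ to be a differentiation point of $\rho$ and of every $\lambda_j$, and let $p_j<\infty$ be the density of $\lambda_j$ there. By \eqref{eq:l1}, $q^j(y,r)\le C(p_j+o(1))r^{d_j}$ as $r\to0$. Independence gives
\begin{align}
\rho(B(y,r/\Lambda))\le\prod_jq^j(y,r). \label{eq:prod}
\end{align}
Since $\rho$ has positive density at $y$, every $p_j$ is positive. Now \eqref{eq:l1} and \eqref{eq:l2} give
\[
\liminf_{s\to0}\frac{q^j(y+sv,\epsilon s)}{q^j(y,\alpha s)}\ge4^{-d}\Big(\frac{\epsilon}{2\alpha}\Big)^{d_j}>1.
\]
So all small scales are free.

As $s\to\infty$, the right side of \eqref{eq:free} tends to $\beta$. The left side tends to zero, because $\norm{\varphi^j(y+sv)}\ge(1-\delta)s-\norm{\varphi^j(y)}$ and $\epsilon<1-\delta$. So large scales are not free.

\medskip
\noindent\emph{Step 5: If $s$ is free, then $Ls$ is free.}
Let $v_l$ lie in block $j$. Cover the ball of radius $\epsilon$ in that block by at most $(3\epsilon/\alpha)^d$ balls of radius $\alpha$ centered in it. By \eqref{eq:free}, the vector $\varphi^j(y+sv_l)/s$ falls in one of them with probability at least $\beta'q^j(y,\alpha s)$. Call its center $-e_l$, and put $h_l=s(v_l+e_l)$. Then $h_l$ lies in block $j$, and
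\begin{align}
q^j(y+h_l,2\alpha s)\ge\beta'q^j(y,\alpha s). \label{eq:h}
\end{align}

Fix a basis vector $v$ in block $i$, and take the integers $k_a$ of \eqref{eq:int} for these $e_l$. We walk from $y$ to $y+s\sum_ak_au_a$ in at most $N$ steps. Each step has the form $\pm Xh$, where $X=X_a=X_{M,j}$ for some $M\in\M^i$ and $j\ne i$, and $h=h_{l(a)}$. During the walk, agent $i$ has a current element, which is initially the base.

A step $+Xh$ consists of four operations:
\begin{enumerate}
\item switch from the base to $M$;
\item move by $h+Xh$;
\item switch from $M$ to the base;
\item move by $-h$.
\end{enumerate}
A step $-Xh$ consists of the inverse operations in reverse order. Each move lies in the kernel of the current element, because $M(h+Xh)=0$ and $M^i_0h=0$. Every point visited is within $(R-\Lambda L)s$ of $y$.

We maintain a radius $r$, initially $\alpha Ls$, and the following invariant. After $t$ switches, the current element $M'$ and the current point $y'$ satisfy
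\begin{align}
q^i_{M'}(y',r)\ge2^{-t}q^i(y,\alpha Ls). \label{eq:inv}
\end{align}
Each operation multiplies $r$ by $5\Lambda^4$. There are at most $4N$ operations, so $3\alpha s\le r\le\epsilon Ls/4$ throughout. Also $2^{-t}\ge\beta$.

A move preserves \eqref{eq:inv} by \eqref{eq:move}, since $2\delta Rs\le\alpha s$.

Consider a switch at $y'$. In each block $k\ne i$, the point $y'$ agrees with $y$, except that in block $j$ it may agree with $y+h$ instead. By \eqref{eq:move} and \eqref{eq:h}, we have $q^k(y',r)\ge q^k(y,\alpha s)$ for $k\ne i,j$, and $q^j(y',r)\ge\beta'q^j(y,\alpha s)$. Apply these bounds and \eqref{eq:inv} to the stack of $\varphi^i_{M'}$ and $\varphi^{-i}$. Independence and \eqref{eq:prod} give
\[
\bar\rho(B(y',\Lambda r))\ge\beta\beta'\prod_kq^k(y,\alpha s)\ge\beta\beta'\rho(B(y,\alpha s/\Lambda)).
\]

If $G$ did not meet $B(y',2\Lambda r)$, then $B(y',\Lambda r)$ would lie in $D_s\cap B(y,Rs)$. The last display would then give \eqref{eq:block}, although $y$ is not blocked. So there is a point $y''\in G$ within $2\Lambda r$ of $y'$.

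Use \eqref{eq:move} to pass from $(y',r)$ to $(y'',3\Lambda^2r)$. Use \eqref{eq:good} to change the element, which gives radius $3\Lambda^4r$ and loses a factor of two. Use \eqref{eq:move} again to return to $(y',5\Lambda^4r)$. Thus a switch also preserves \eqref{eq:inv}.

By \eqref{eq:int}, the walk ends, with the base element, within $\epsilon Ls/2$ of $y+Lsv$. A last use of \eqref{eq:move}, with $r'=3\epsilon Ls/4$, yields
\[
q^i(y+Lsv,\epsilon Ls)\ge\beta\,q^i(y,\alpha Ls).
\]
So $Ls$ is free. This contradicts Step~4 and proves the lemma.

\subsection{Proof of Proposition 1}

Fix a non-nilpotent family, and take $\delta$ and $\eta$ from Lemma~\ref{lem:rig}. We first show that the event
\begin{align}
\PP\big(\norm{J^i-M}<\delta\mid\Pi\big)>0\quad\forall i,\ \forall M\in\M^i \label{eq:ev}
\end{align}
has probability zero. Suppose otherwise.

For a ball $B$, let $E^i_M$ be the event that $\norm{DF^i-M}\le\delta$ throughout $B$. It depends only on $\theta^i$. The transcript determines $z^*$, and $DF^i$ is continuous. So, on \eqref{eq:ev}, all the events $E^i_M$ have positive conditional probability for some ball with rational center and radius that contains $z^*$.

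There are countably many such balls. We can therefore fix $B$ and $p>0$ such that, with positive probability,
\[
z^*\in B\quad\text{and}\quad\PP(E^i_M\mid\Pi)\ge p\quad\forall i,M.
\]

Conditional independence and exactness give
\[
\PP(E^i_M\mid\Pi,\theta^{-i},z^*)=\PP(E^i_M\mid\Pi).
\]
Take $T_k$ from Lemma~\ref{lem:fin}. Both $\PP(E^i_M\mid T_k)$ and $\PP(E^i_M\mid T_k,\theta^{-i},z^*)$ converge in $L^1$ to this quantity. Also, $\PP(z^*\in B\mid T_k)$ converges to the indicator of $\{z^*\in B\}$.

Hence, for any $\zeta>0$, some $T_k$ has a value $\tau$ of positive probability for which the law $\PP_\tau=\PP(\,\cdot\mid T_k=\tau)$ satisfies
\begin{gather}
\PP_\tau(E^i_M)\ge p/2,\qquad \PP_\tau(z^*\notin B)\le\zeta, \label{eq:t1}\\
\EE_\tau\big|\PP_\tau(E^i_M\mid\theta^{-i},z^*)-\PP_\tau(E^i_M)\big|\le\zeta \label{eq:t2}
\end{gather}
for all $i$ and $M$. Under $\PP_\tau$, the agents are independent and $z^*$ has a density.

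For each $i$ and $M$, independently draw $\theta^i$ from $\PP_\tau(\,\cdot\mid E^i_M)$, and put
\[
\varphi^i_M(y)=My+(F^i-M)(P_By),
\]
where $P_B$ is the nearest-point projection onto $B$. Then $\varphi^i_M-M$ is $\delta$-Lipschitz, and $\varphi^i_M=F^i$ on $B$. Below, implied constants depend only on $p$ and $m$.

By \eqref{eq:t1} and \eqref{eq:t2}, conditioning on $E^i_M$ changes the law of $(\theta^{-i},z^*)$ by $O(\zeta)$ in total variation. So the laws obtained for two elements of $\M^i$ are within $O(\zeta)$ of each other. This remains true after conditioning on the base events of the other agents. Indeed, their intersection depends only on $\theta^{-i}$, and it has the same probability, at least $(p/2)^{m-1}$, under both laws.

Under each of these conditionings, $z^*\in B$ except with probability $O(\zeta)$. When $z^*\in B$, it is the zero of the corresponding stack of the maps $\varphi^i_M$. For small $\zeta$, both (a) and (b) of Lemma~\ref{lem:rig} therefore hold. This contradiction shows that \eqref{eq:ev} is a null event.

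Finally, regard families with given sizes $|\M^i|$ as tuples of matrices. Around each non-nilpotent family, take the open neighborhood in which each matrix moves by less than that family's $\delta$. By the Lindel\"of property, countably many of these neighborhoods cover all non-nilpotent families. If a non-nilpotent family lies in the supports $S^i$, then \eqref{eq:ev} holds for the center of a neighborhood that contains it. This is a countable union of null events.

\subsection{Proof of Theorem 1}

Given $\Pi$, the point $z^*$ is fixed. So the $J^i$ are conditionally independent, and their stack is almost surely invertible. Using an auxiliary random variable $\omega$, draw for each $i$ an infinite sequence of independent samples from the conditional law of $J^i$.

Almost surely, the samples lie in $S^i$ and are dense in it, and $J^i\in S^i$. Moreover, every stack formed from samples and true blocks is invertible.

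Take the first samples as base elements. The couplings of all the samples span a finite-dimensional space, which is already spanned by the couplings of finitely many samples. Those samples, with the base elements, form a nilpotent family by Proposition~\ref{prop:nil}. The couplings in \eqref{eq:coup} depend continuously on $M$, so the couplings of each true block $J^i$ lie in the same space.

Lemma~\ref{lem:alg}(b) now gives a record for $J$. If its basis is chosen by a fixed Gram--Schmidt rule, the record is a measurable function of $(\Pi,\omega)$. By Fubini's theorem, it is almost surely valid for some fixed value of $\omega$.

\subsection{Proof of Corollary 1}

Let $K$ be the inverse of the matrix with rows $w_k$. By \eqref{eq:rec}, agent $o(k)$ can find a row vector $t_k$ with
\[
t_kA^{o(k)}\in w_k+\spn\{w_l:l<k\}.
\]
The vectors $t_k$, padded with zeros, are the rows of $T$. This proves (i).

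The $n$ vectors $t_kA^{o(k)}$ are independent. So agent $i$ owns exactly $n_i$ of them, and they span its row space. After row operations within each agent, the $k$-th vector is $w_k$ plus a combination of the earlier $w_l$ owned by other agents. There is one coefficient for each pair of pivots with different owners. This proves (ii).

If every $n_i=1$, then the rows of agents $o(1),\ldots,o(k)$ span the same space as $w_1,\ldots,w_k$ for every $k$. This proves (iii).

\subsection{Proof of Corollary 2}

Assume (i). For $k=1,\ldots,n$, let agent $o(k)$ announce the scalar $w_kx^*$. By \eqref{eq:rec}, it can compute this number from its data and the earlier messages. This gives (ii).

Assume (ii). For every stack, $x^*$ has a positive density on all of $\R^n$. So every stack has positive conditional probability given $x^*$, which gives (iii).

Assume (iii). By Theorem~\ref{thm:main}, for almost every transcript, one record is valid with conditional probability one. It is then valid for every stack of positive conditional probability. This gives (i).

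\subsection{Proof of Theorem 2}

Given $\Pi$, the vectors $g^i$ are independent and sum to zero. The product of their conditional characteristic functions is therefore identically one. Each factor has modulus one, so each $g^i$ is conditionally constant. Thus $\Pi$ determines $z^*=(x^*,g^1,\ldots,g^{m-1})$.

For $z=(x,\gamma_1,\ldots,\gamma_{m-1})$, put $\gamma_m=-\sum_{i<m}\gamma_i$ and
\[
F^i(z)=\nabla f^i(x)-\gamma_i.
\]
This system has the unique solution $z^*$, and $J^iz=H^ix-\gamma_i$. Its Jacobian is invertible exactly when $\sum_iH^i$ is. So Assumption~1 holds, and the protocol is exact for this system.

Let $\mathcal U$ be the set of agents for which the conditional law of $H^i$ is not a point mass. We show that $|\mathcal U|\le n$ almost surely.

Sample as in the proof of Theorem~\ref{thm:main}. This gives a family in the supports that has a base Hessian $H^i_0$ for every agent, and a second Hessian $H^i_0+\Delta_i$, with $\Delta_i\ne0$, for every $i\in\mathcal U$. The family is nilpotent by Proposition~\ref{prop:nil}.

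Put $H_0=\sum_iH^i_0$. In the coordinates $y_i=H^i_0x-\gamma_i$, the second element of agent $i$ is the map
\[
y\mapsto y_i+\Delta_iH_0^{-1}\sum_jy_j.
\]
Its coupling from every block $j\ne i$ is therefore $-B_i$, where
\[
B_i=(I+\Delta_iH_0^{-1})^{-1}\Delta_iH_0^{-1}=\Delta_i(H_0+\Delta_i)^{-1}.
\]
The matrix $H_0+\Delta_i$ is positive definite, so $B_i$ is similar to a non-zero symmetric matrix. Hence there are a row vector $\xi_i\ne0$ and a real number $\mu_i\ne0$ with $\xi_iB_i=\mu_i\xi_i$.

Apply Lemma~\ref{lem:alg}(a) with $V=\{0\}$. It gives norms $\norm{\cdot}_i$ on $\R^n$ such that $\norm{B_iu}_i\le\kappa\norm{u}_j$ for all $j\ne i$. For small enough $\kappa$, the dual norms satisfy
\[
\norm{\xi_i}_j^*\le\frac{\kappa}{|\mu_i|}\norm{\xi_i}_i^*\le\frac1m\norm{\xi_i}_i^*,\qquad j\ne i.
\]
Suppose that $\sum_{i\in\mathcal U}a_i\xi_i=0$, and let $j$ maximize $|a_j|\norm{\xi_j}_j^*$. Then
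\[
|a_j|\norm{\xi_j}_j^*\le\sum_{i\ne j}|a_i|\norm{\xi_i}_j^*\le\frac{m-1}{m}\,|a_j|\norm{\xi_j}_j^*.
\]
So every $a_i$ vanishes. The vectors $\xi_i\in\R^n$ are linearly independent, and $|\mathcal U|\le n$.

It remains to verify Assumption~2 for \eqref{eq:ls}. In case (b), condition on the matrices. The vectors $(A^i)^Tb^i$ have a joint density, and $z^*$ is an invertible linear function of them.

In case (a), $z^*$ is a rational function of the data. We show that it takes almost every value $(x,\gamma_1,\ldots,\gamma_{m-1})$. Let the first row of $A^i$ be $\gamma_i^T$. For almost every value, these $m$ rows have rank $\min(m-1,n)$. At least $n+1-m$ rows remain, and we choose them so that $A$ has rank $n$. Put $b^i=A^ix-(1,0,\ldots,0)^T$. The gradient of agent $i$ at $x$ is then $\gamma_i$. These gradients sum to zero, so $x=x^*$.

By Sard's theorem, the rational map has a surjective derivative at some point, and hence at almost every point. It therefore carries a law with a density to a law with a density. This completes the proof.

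\end{document}
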